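# Temporal Logic Verification of Nonlinear Gaussian Systems with Growth Bounds Using History-Dependent Barrier Certificates of Polylogarithmic Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether barrier certificates can avoid the curse of dimensionality without losing accuracy. We consider polynomial systems with Gaussian noise and finite-horizon specifications given by automata. Leaving a fixed box counts as failure, and certificates may depend on time, the automaton state, and the past noise. We prove that an abstraction of any size can be compressed into a sum-of-squares barrier certificate with almost the same probability bound, provided it has a sum-of-squares simulation function that tolerates a small perturbation of the noise. For additive noise and a certified growth bound, this yields a certificate whose bound is at most $\varepsilon$ above the probability of coming within a margin $\eta$ of failure from a given initial state. For a fixed degree of the model and a fixed ratio of accumulated noise to margin, the certificate has degree polylogarithmic in the dimension, the horizon, the size of the automaton and of the remaining data, and $1/\varepsilon$. It is thus found by one semidefinite program of quasi-polynomial size. We also show that dropping the past noise can increase the required degree superpolynomially.

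## 1 Introduction

Finite abstractions can verify stochastic systems against temporal specifications with high accuracy [1,2]. Their weakness is their size, since a grid grows exponentially with the dimension of the state.

Barrier certificates [3] need no grid. Jagtap, Soudjani, and Zamani [4] combined them with automata to verify safe LTL over finite traces, and argued that this avoids the curse of dimensionality. Their argument is that sum-of-squares (SOS) programs of *fixed degree* have polynomial size. It leaves open which degree is needed for an accurate bound. If that degree is linear in the dimension, the program is again exponentially large.

Later work has clarified when certificates exist. Value functions can serve as certificates [5,6], and proof rules are available on the product with an automaton [7,8]. Dependence on time reduces conservatism [9]. For reach-avoid problems, SOS certificates of some finite degree exist under compactness and regularity assumptions [10]. However, the general SOS degree bounds on a box grow polynomially with the dimension [11,12]. Compositional certificates [13] and contraction-based tubes [14] scale well, but give sufficient conditions that need not approach the true probability.

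In this work, we bound the degree of accurate certificates. We let a certificate depend on the past noise as well as the state. The search remains a single convex program, and we prove three results about it.

- **Compression (Theorem 2).** Suppose an abstraction has an SOS simulation function that tolerates slightly decorrelated Gaussian noise. Then its probability bound has, up to $\varepsilon$, an SOS certificate whose degree does not depend on the number of abstract states.
- **Polylogarithmic degree (Theorem 3).** Suppose the noise is additive, the model has degree $d$, and a certified growth bound limits the accumulated noise per coordinate to $\sigma$. Then degree $O(d^{12}(\sigma/\eta)^3\log^{10}K)$ suffices for margin $\eta$. Here $K$ bounds the dimension, horizon, automaton size, remaining data, and $1/\varepsilon$. Every coordinate may be nonlinear, and the coupling may be dense.
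- **Lower bounds (Theorems 4 and 5).** On some systems of dimension $n$ for which our degree is polylogarithmic, certificates without the past noise need degree $n^{\Omega(1/\log\log n)}$. Polynomial dependence on $\sigma/\eta$ and on $\log K$ is unavoidable.

We know of no earlier subexponential bound on the size of accurate barrier programs for this class of systems.

Our main tool says that noise turns a positive semidefinite matrix-valued function into an approximate low-degree sum of squares. A result of this kind on the Boolean cube is Theorem 3.4 of [15], where it serves lower bounds for semidefinite formulations. Entropy arguments for such approximations go back to Lee, Raghavendra, and Steurer [16]. We prove the Gaussian version that we need. Our contribution is its use to construct certificates.

## 2 Preliminaries

### 2.1 Notations

Constants in $O(\cdot)$ are absolute. For a polynomial $h$, let $|h|$ be the sum of the absolute values of its coefficients. For a scalar or matrix function $A$ of a standard Gaussian vector, let $\|A\|_j=(\mathbb E\|A\|_F^j)^{1/j}$, where $\|\cdot\|_F$ is the Frobenius norm.

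Let $\mathcal G$ be a finite list of nonconstant polynomials. The cone $\mathcal T_r(\mathcal G)$ consists of the finite sums $\sum_l y_l^2g_l$, where $y_l$ is a polynomial, $g_l$ is a possibly empty product of members of $\mathcal G$, and $\deg(y_l^2g_l)\le r$. The *size* of this representation is $\sum_l|y_l|^2|g_l|$. The polynomials with a representation of size at most $\Lambda$ form a compact convex set $\mathcal T_r(\mathcal G;\Lambda)$. Note that $\mathcal T_r\cdot\mathcal T_{r'}\subseteq\mathcal T_{r+r'}$.

We put $X=[-1,1]^n$ and $\mathcal G_X=\{1-x_i^2: i\le n\}$, and record three standard facts.

**Lemma 1.**

*(a) If $h(x)$ has degree at most $r$, then $|h|\pm h\in\mathcal T_{2r}(\mathcal G_X)$.*

*(b) Every representation of $h(x)\in\mathcal T_r(\mathcal G_X)$ has size at most $(Cn)^r|h|$, with $C$ an absolute constant.*

*(c) For even $j\ge2$ and polynomials $y,v$, the polynomial $y^j-v^j-jv^{j-1}(y-v)$ is SOS. So is $\sum_i\pi_iy_i^j-(\sum_i\pi_iy_i)^j$ for every probability vector $\pi$.*

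*Proof.* (a) We have $1\pm x^\alpha=\frac12(1\pm x^\alpha)^2+\frac12(1-x^{2\alpha})$. The last bracket telescopes into squared monomials times members of $\mathcal G_X$. Sum over the monomials of $h$.

(b) Average the representation over $[-\frac12,\frac12]^n$. There $g_l\ge(3/4)^r$, while $|g_l|\le2^r$. Expansion in products of Legendre polynomials bounds $|y_l|^2$ by $O(n)^r$ times the average of $y_l^2$. The average of $h$ is at most $|h|$.

(c) The first polynomial equals
$$j(j-1)(y-v)^2\int_0^1(1-\lambda)(v+\lambda(y-v))^{j-2}\,d\lambda .$$
For the second, take $v=\sum_i\pi_iy_i$ and average over $y=y_i$. ∎

By (b), the cone $\mathcal T_r(\mathcal G_X)$ is closed, as is the cone of SOS polynomials of bounded degree. Both are therefore preserved by expectations.

### 2.2 Discrete-time stochastic systems

We consider a system $S$ given by
$$x(k+1)=f_k(x(k),w(k)),\qquad 0\le k<N. \tag{1}$$
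Here $x(k)\in\mathbb R^n$, the $w(k)$ are independent standard Gaussian vectors in $\mathbb R^m$, and each $f_k$ is polynomial of degree at most $d$, with $d\ge1$.

The box $X$ is the operating domain. It is covered by regions $X_p=\{x:g(x)\ge0\ \forall g\in\mathcal G_p\}$, $p\in\Pi$, where $\mathcal G_p\supseteq\mathcal G_X$. A measurable labeling function $L:X\to\Pi$ satisfies $x\in X_{L(x)}$. The initial set $X_{\rm in}$ is described by a list $\mathcal G_{\rm in}\supseteq\mathcal G_X$.

The complement of $X$ is covered by the $2n$ half-spaces with lists $\{\pm x_i-1\}$. We index them by $p\in\Pi_{\rm out}$.

### 2.3 Linear temporal logic over finite traces

The negation of an LTL formula over finite traces is recognized by a deterministic finite automaton (DFA) $\mathcal A=(Q,q_0,\Pi,\delta,F)$ [17]. We allow any DFA.

A trajectory *fails* if $x(k)\notin X$ for some $k<N$, or if $\mathcal A$ accepts $L(x(0))\cdots L(x(N-1))$. Let $\rho(x_0)$ be the probability of failure from $x(0)=x_0$.

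We measure accuracy with a margin, as in robust semantics [18] and abstraction-based methods [2]. For $\eta>0$ and $z\in X$, put
$$L_\eta(z)=\{p\in\Pi\cup\Pi_{\rm out}: g(z)\ge-\eta\ \ \forall g\in\mathcal G_p\}.$$
A trajectory *$\eta$-fails* if $\max_i|x_i(k)|\ge1-\eta$ for some $k<N$, or if $\mathcal A$ accepts some word $p_0\cdots p_{N-1}$ with $p_k\in L_\eta(x(k))$. Let $\rho_\eta(x_0)$ be the probability of this event.

As $\eta\downarrow0$, this probability decreases to $\rho(x_0)$, provided trajectories almost surely avoid $\partial X$ and the overlaps of the regions.

### 2.4 Problem formulation

Fix $\varepsilon\in(0,1)$. Throughout, $K\ge2$ is an upper bound on:

- $n,m,d,N,|Q|,|\Pi|$, and $1/\varepsilon$;
- the lengths of the lists $\mathcal G_p$;
- the coefficient norms of their members and of the components of each $f_k$.

**Problem 1.** Which degree guarantees an SOS barrier certificate proving $\rho(x_0)\le\gamma$ for some $\gamma\le\rho_\eta(x_0)+\varepsilon$?

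**Example 1.** Consider the network
$$x_i(k+1)=\tfrac12x_i(k)-\tfrac16x_i(k)^3+\tfrac18\sum_{j,l}a_{ijl}\,x_j(k)x_l(k)+\nu w_i(k),\qquad i\le n,$$
with $\sum_{j,l}|a_{ijl}|\le1$. The specification may involve all coordinates. A uniform grid of mesh $\eta$ has at least $(2/\eta)^n$ cells.

## 3 Barrier Certificate

At time $k$, the variable $\mathbf w\in\mathbb R^{km}$ stands for the history $(w(0),\dots,w(k-1))$. The squares in the next definition may involve both $x$ and $\mathbf w$.

**Definition 1.** A *barrier certificate* of degree $D$ with bound $\gamma$ is a family of polynomials $B_{k,q}(x,\mathbf w)$ of degree at most $D$, for $0\le k\le N$ and $q\in Q$. We require $B_{N,q}=\mathbf 1[q\in F]$ and, for all $k<N$ and $q$,
$$\gamma-B_{0,q_0}\in\mathcal T_D(\mathcal G_{\rm in}), \tag{2}$$
$$B_{k,q}-1\in\mathcal T_D(\mathcal G_p)\qquad\forall p\in\Pi_{\rm out}, \tag{3}$$
$$B_{k,q}(x,\mathbf w)-\mathbb E_w B_{k+1,\delta(q,p)}\big(f_k(x,w),(\mathbf w,w)\big)\in\mathcal T_D(\mathcal G_p)\qquad\forall p\in\Pi. \tag{4}$$
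The certificate is *history-free* if it does not depend on $\mathbf w$.

These are the usual supermartingale conditions for the product of $S$, the automaton, a clock, and a record of the noise. For instance, a $c$-martingale $B$ as used in [4] gives the supermartingale $B+c(N-k)$. We call the left-hand sides of (3) and (4) the *residuals* of the family. Soundness is standard.

**Theorem 1.** *Given a certificate, $B_{k,q}(x,\mathbf w)$ is at least the probability of failure from states $x,q$ at time $k$, for every $\mathbf w$. In particular, $\rho(x_0)\le\gamma$ for all $x_0\in X_{\rm in}$.*

*Proof.* Use backward induction on $k$, applying (3) if $x\notin X$ and (4) with $p=L(x)$ otherwise. Then apply (2). ∎

## 4 Compression of Abstractions into Barrier Certificates

### 4.1 Smoothing by noise

Call $(w,\hat w)$ a *$t$-pair* if $\hat w=e^{-t}w+\sqrt{1-e^{-2t}}\,\xi$, where $w$ and $\xi$ are independent standard Gaussian vectors. The Ornstein–Uhlenbeck operator is $U_tA(w)=\mathbb E[A(\hat w)\mid w]$.

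These operators form a semigroup, preserve means, and contract every $\|\cdot\|_j$. The operator $U_t$ multiplies the Hermite component of degree $j$ by $e^{-tj}$. The next two lemmas hold in any number of Gaussian variables.

We use the following case of Weissler's theorem [19]. For complex $\zeta$ in
$$\Omega=\Big\{\zeta:\Big|\arg\frac{1-\zeta}{1+\zeta}\Big|<\frac\pi3\Big\},$$
the operator $\Gamma_\zeta$ that multiplies the Hermite component of degree $j$ by $\zeta^j$ is a contraction for $\|\cdot\|_4$. The first lemma is a dual Gaussian form of the heat-smoothing estimates in [20] and [21, Theorem 11].

**Lemma 2.** *Let $a$ be a real function with $\|a\|_4\le1$, let $\tau\in(0,1]$, and let $D\in\mathbb N$. Some polynomial $y$ of degree at most $D$ satisfies $\|U_\tau a-y\|_4\le\exp(-D\tau^{3/2}/2)$.*

*Proof.* By duality, it suffices to bound $|\mathbb E[u\,U_\tau a]|$, where $\|u\|_{4/3}=1$ and $u$ is orthogonal to all polynomials of degree at most $D$. By density, we may take $a$ to be a polynomial.

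The function $\zeta\mapsto\mathbb E[u\,\Gamma_\zeta a]$ is holomorphic, is bounded by $1$ on $\Omega$, and vanishes to order at least $D+1$ at $0$. With $v=(1-\zeta)/(1+\zeta)$, the map $\chi(\zeta)=(1-v^{3/2})/(1+v^{3/2})$ sends $\Omega$ conformally onto the unit disc and fixes $0$. The Schwarz lemma gives the bound $\chi(e^{-\tau})^{D+1}$.

At $\zeta=e^{-\tau}$ we have $v=\tanh(\tau/2)\ge0.46\tau$. Hence $\chi(e^{-\tau})\le e^{-2v^{3/2}}\le e^{-\tau^{3/2}/2}$. ∎

An *SOS matrix* is a finite sum of terms $Y^\top Y$, with $Y$ a polynomial matrix. The operator $U_t$ preserves SOS matrices without increasing their degree. To see this, expand $Y(\hat w)$ in Hermite polynomials of $\xi$.

**Lemma 3.** *Let $G$ be a measurable symmetric $b\times b$ matrix function with $0\preceq G\preceq I$. Let $t\in(0,1]$ and $\omega\in(0,\frac12]$. There is an SOS matrix $\tilde G$ of degree $O(t^{-3/2}\log^4(b/\omega))$ such that $\|U_tG-\tilde G\|_2\le\omega$.*

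*Proof.* Put
$$\mu_0=\omega^2/4,\qquad J=\lceil2\log(b/\mu_0)\rceil,\qquad \tau=t/J^2,\qquad U=U_\tau .$$
Define the mass $\mu(G)=\mathbb E\operatorname{tr}G$ and the entropy $\Phi(G)=\mathbb E\operatorname{tr}(G\log G)$.

*Step 1: entropy controls variance.* The matrix $\Delta(G)=UG-(UG^{1/2})^2$ is the conditional expectation of $(G^{1/2}(\hat w)-UG^{1/2}(w))^2$ given $w$, for a $\tau$-pair. Thus $0\preceq\Delta(G)\preceq I$. We claim that
$$\mu(\Delta(G))\le\Phi(G)-\Phi(UG). \tag{5}$$

By continuity, assume that $G$ is uniformly positive definite. For positive numbers, $a\log(a/a')-a+a'\ge(\sqrt a-\sqrt{a'})^2$. Apply this to all pairs of eigenvalues of positive definite matrices $A,A'$, weighted by the squared inner products of their eigenvectors. This gives the Klein-type inequality
$$\operatorname{tr}(A\log A-A\log A'-A+A')\ge\|A^{1/2}-A'^{1/2}\|_F^2 .$$

Take $A=G(\hat w)$ and $A'=UG(w)=\mathbb E[A\mid w]$. The left side has expectation $\Phi(G)-\Phi(UG)$. The right side has expectation at least $\mu(\Delta(G))$, because the conditional mean is the best mean-square predictor of $A^{1/2}$ from $w$. This proves (5).

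*Step 2: removing half of the mass.* Suppose $\mu=\mu(G)\ge\mu_0$. We have $\Phi(G)\le0$, and Jensen's inequality gives $\Phi(U^JG)\ge\mu\log(\mu/b)$. By telescoping (5), some $j<J$ satisfies
$$\mu(\Delta(U^jG))\le\mu\log(b/\mu)/J\le\mu/2 .$$
With $A=(U^jG)^{1/2}$ and $i=J-j-1$, it follows that
$$U^JG=U^i[(UA)^2]+G',\qquad 0\preceq G'\preceq I,\qquad \mu(G')\le\mu/2 .$$
If instead $\mu<\mu_0$, take $A=0$ and $G'=U^JG$, which has the same mass as $G$.

Repeat this on the remainder, for $J$ rounds in total. Since $b2^{-J}\le\mu_0$, we obtain
$$U_tG=\sum_{l=1}^JU^{i_l}[(UA_l)^2]+G'',\qquad 0\preceq A_l,G''\preceq I,\qquad \mu(G'')\le\mu_0 .$$
In particular, $\|G''\|_2\le\sqrt{\mu_0}=\omega/2$.

*Step 3: polynomials.* Let $\beta=\omega/(6Jb^2)$. Lemma 2, applied to each entry, gives polynomial matrices $Y_l$ with $\|UA_l-Y_l\|_4\le b\beta$. Their degree is $O(\tau^{-3/2}\log(1/\beta))=O(t^{-3/2}J^4)$. By Hölder's inequality,
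$$\|(UA_l)^2-Y_l^\top Y_l\|_2\le b\beta(2\sqrt b+b\beta)\le\omega/(2J).$$
Take $\tilde G=\sum_lU^{i_l}[Y_l^\top Y_l]$. ∎

### 4.2 From an abstraction to a certificate

An *abstraction* consists of a measurable space $Z$, an initial state $z_0$, measurable dynamics $z(k+1)=\hat f_k(z(k),\hat w(k))$, and measurable nonempty label sets $\hat L(z)\subseteq\Pi\cup\Pi_{\rm out}$. The space $Z$ may be finite or infinite.

Its failure bound is $V_{0,q_0}(z_0)$, computed by robust dynamic programming (compare [2]). We set $V_{N,q}=\mathbf 1[q\in F]$. For $k<N$, we set $V_{k,q}(z)=1$ if $\hat L(z)$ meets $\Pi_{\rm out}$, and otherwise
$$V_{k,q}(z)=\max_{p\in\hat L(z)}\mathbb E\,V_{k+1,\delta(q,p)}(\hat f_k(z,\hat w)).$$

The next definition is an SOS variant of stochastic simulation functions [22,23]. It bounds the expected number of steps at which the abstraction misses the true label. The two systems receive correlated noises, which are not allowed to be identical.

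**Definition 2.** A *simulation function* with tolerance $t\in(0,1]$, degree $r\ge1$, size $\Lambda$, and error $\hat\gamma$ is a family of measurable functions $M_k(x,z)$, polynomial in $x$, with $M_N=0$. For a $t$-pair $(w,\hat w)$, all $z\in Z$, and all $k<N$, we require
$$\hat\gamma-M_0(\cdot,z_0)\in\mathcal T_r(\mathcal G_{\rm in}), \tag{6}$$
$$M_k(\cdot,z)-\mathbf 1[p\notin\hat L(z)]\in\mathcal T_r(\mathcal G_p;\Lambda)\qquad\forall p\in\Pi_{\rm out}, \tag{7}$$
$$M_k(\cdot,z)-\mathbb E\,M_{k+1}\big(f_k(\cdot,w),\hat f_k(z,\hat w)\big)-\mathbf 1[p\notin\hat L(z)]\in\mathcal T_r(\mathcal G_p;\Lambda)\qquad\forall p\in\Pi. \tag{8}$$

This definition does not involve the automaton, so one simulation function serves all specifications over $\Pi$.

**Theorem 2.** *Suppose an abstraction of system (1) has a simulation function as in Definition 2. Put $W=(\Lambda+2)(Kr)^{d^2r}$. Then there is a barrier certificate with*
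$$\gamma\le V_{0,q_0}(z_0)+\hat\gamma+\varepsilon,\qquad D=O\big(t^{-3/2}\log^4W\big).$$

*Proof.* *Step 1: a certificate that sees the abstract state.* Put $C_{k,q}(x,z)=V_{k,q}(z)+M_k(x,z)$. By (7), this is a polynomial in $x$ of degree at most $r$ and coefficient norm at most $\Lambda+2$.

By the definition of $V$, the numbers
$$V_{k,q}(z)-1+\mathbf 1[p\notin\hat L(z)]\qquad(p\in\Pi_{\rm out}),$$
$$V_{k,q}(z)-\mathbb E\,V_{k+1,\delta(q,p)}(\hat f_k(z,\hat w))+\mathbf 1[p\notin\hat L(z)]\qquad(p\in\Pi)$$
lie in $[0,2]$. Add them to (7) and (8). We find that $C_{k,q}-1$ and $C_{k,q}-\mathbb E\,C_{k+1,\delta(q,p)}(f_k,\hat f_k)$, respectively, lie in $\mathcal T_r(\mathcal G_p;\Lambda+2)$ for every $z$. Each therefore has the form
$$\sum_g g(x)\,v_g(x)^\top G_g(z)\,v_g(x),\qquad 0\preceq G_g(z)\preceq(\Lambda+2)I. \tag{9}$$
Here $g$ ranges over the products of members of $\mathcal G_p$ of degree at most $r$, scaled so that $|g|=1$. The vector $v_g$ lists the monomials of degree at most $(r-\deg g)/2$.

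We choose the positive semidefinite tuple $(G_g)$ of least Euclidean norm. It obeys the bound in (9). It is also a semialgebraic function of the represented polynomial, hence measurable in $z$. The number of triples $(k,q,p)$, the number of products $g$, and the length of $v_g$ are all $W^{O(1)}$.

*Step 2: averaging out the abstract state.* Let $z_k(\hat{\mathbf w})$ be the abstract state after the noise history $\hat{\mathbf w}$. Define
$$\bar C_{k,q}(x,\cdot)=U_t\big[C_{k,q}(x,z_k(\cdot))\big].$$
The pairs $(w(j),\hat w(j))$ are independent over time, so
$$\mathbb E_w\bar C_{k+1,q'}\big(f_k(x,w),(\cdot,w)\big)=U_t\Big[\mathbb E_{w,\hat w}\,C_{k+1,q'}\big(f_k(x,w),\hat f_k(z_k(\cdot),\hat w)\big)\Big].$$
Thus the residuals of $\bar C$ are exactly the expressions (9), with $G_g(z)$ replaced by $U_t[G_g\circ z_k](\mathbf w)$.

*Step 3: truncation.* Let $\omega=W^{-c}$, where $c$ is a large absolute constant chosen below. There is $D_1=O(t^{-3/2}\log^4W)$ with the following two properties.

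- Each $U_t[G_g\circ z_k]$ is within $\omega$ in $\|\cdot\|_2$ of an SOS matrix of degree at most $D_1$. This is Lemma 3 after scaling.
- Each coefficient of $\bar C_{k,q}$, viewed as a polynomial in $x$, is within $(\Lambda+2)e^{-tD_1}\le\omega$ in $\|\cdot\|_2$ of its Hermite truncation at degree $D_1$.

Let $\tilde C_{k,q}$ be the polynomial obtained by these truncations. The functions at $k=0$ and $k=N$ are unchanged.

We now compare the residuals of $\tilde C$ and $\bar C$. For $|\alpha|\le r$, the polynomial $f_k(x,w)^\alpha$ has degree at most $dr$. Its coefficients in $x$ have $\|\cdot\|_2$-norm at most $K^r(2dr)^{dr}=W^{O(1)}$. By the Cauchy–Schwarz inequality in $w$, truncation changes each coefficient of a residual by at most $\omega W^{O(1)}$ in $\|\cdot\|_2$. Replacing the matrices by their SOS approximations has an effect of the same order.

Hence, for a suitable $D=O(D_1+d^2r)$, the residual of $\tilde C$ at $(k,q,p)$ is a member of $\mathcal T_D(\mathcal G_p)$ plus an error
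$$\sum_{|\alpha|\le dr}e_{k,q,p,\alpha}(\mathbf w)\,x^\alpha,\qquad\|e_{k,q,p,\alpha}\|_2\le\omega W^{O(1)}. \tag{10}$$
Each $e_{k,q,p,\alpha}$ is a difference of polynomials, and has degree at most $D_1$.

*Step 4: exact correction.* The errors (10) are small only on average, whereas Definition 1 requires exact membership in the cones. We use the identity
$$e\,x^\alpha+\frac{e^2}{4\omega}+\omega x^{2\alpha}=\frac{(e+2\omega x^\alpha)^2}{4\omega}. \tag{11}$$
Put
$$\Theta(x)=\sum_{|\alpha|\le dr}x^{2\alpha},\qquad E_k(\mathbf w)=\frac1{4\omega}\sum_{q,p,\alpha}e_{k,q,p,\alpha}(\mathbf w)^2,\qquad \theta=\max_k\big|\mathbb E_w\Theta(f_k(\cdot,w))\big|.$$
Then $\theta$ and $|\Theta|$ are $W^{O(1)}$, and $\mathbb E E_k\le\omega W^{O(1)}$. For $k<N$, define
$$B_{k,q}=\tilde C_{k,q}+\omega\Theta(x)+\sum_{j=k}^{N-1}\mathbb E\big[E_j\mid w(0),\dots,w(k-1)\big]+(N-k)\,\omega\theta .$$
Each conditional expectation is an SOS polynomial of degree at most $2D_1$.

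By (11), adding $E_k+\omega\Theta$ to a residual of $\tilde C$ at time $k$ puts it in $\mathcal T_D(\mathcal G_p)$. The corresponding residual of $B$ equals this sum plus one further term:

- In (3), the term is SOS.
- In (4) with $k=N-1$, it is $\omega\theta\ge0$.
- In (4) with $k<N-1$, it is $\omega\big(\theta-\mathbb E_w\Theta(f_k(x,w))\big)$, by the tower property. This lies in $\mathcal T_{4d^2r}(\mathcal G_X)$ by Lemma 1(a).

So (3) and (4) hold. Finally, (6) and Lemma 1(a) give (2) with
$$\gamma=V_{0,q_0}(z_0)+\hat\gamma+\omega|\Theta|+\sum_j\mathbb E E_j+N\omega\theta .$$
The last three terms total $\omega W^{O(1)}$, with an exponent independent of $c$. For large $c$ this is at most $1/K\le\varepsilon$. Since $d^2r=O(\log W)$, the degree bound follows. ∎

## 5 Computation of Probabilities Using Barrier Certificates

We now construct a simulation function from a componentwise growth bound, a standard ingredient of grid abstractions [24]. Call $H\in[0,\infty)^n$ a *growth bound* of a polynomial $h$ if
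$$H_j\pm\partial_jh\in\mathcal T_d(\mathcal G_X)\qquad\text{for all }j.$$

**Assumption 1.** The noise is additive, $f_k(x,w)=h_k(x)+R_kw$, and $R_{k,i}$ denotes the $i$th row of $R_k$. The components $h_{k,i}$ have growth bounds $H_{k,i}$, and there are numbers $\sigma_{k,i}\in[1/K,\sigma]$ with
$$\sigma_{k+1,i}^2\ge\Big(\sum_jH_{k,i,j}\,\sigma_{k,j}\Big)^2+\|R_{k,i}\|_F^2 . \tag{12}$$
Every $g\in\mathcal G_p\setminus\mathcal G_X$, $p\in\Pi$, has a growth bound whose entries sum to at most $1$.

The last condition fixes the unit of the margin. By Lemma 1(a), it holds after scaling whenever $2\deg g\le d$.

*Remark 1.* If $\sum_jH_{k,i,j}\le\lambda<1$ and $\|R_{k,i}\|_F\le\nu$, one can take $\sigma=\nu/\sqrt{1-\lambda^2}$, for every $n$ and $N$.

Stability is not required. For an Euler scheme on $[0,T]$, suppose $\sum_jH_{k,i,j}\le1+cT/N$ with $c\ge0$, and $\|R_{k,i}\|_F^2\le\nu^2T/N$. Then $\sigma_{k,i}^2=\nu^2T\frac{k+1}{N}(1+cT/N)^{2k}$ satisfies (12). This gives $\sigma=\nu\sqrt{2T}e^{cT}$ for every step size.

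Let $s$ be the least positive even integer with $Nn4^{-s}\le\varepsilon/2$, so $s=O(\log K)$. Put $r=4sd$, and write $y\sqsubseteq y'$ if $y'-y\in\mathcal T_r(\mathcal G_X)$.

**Lemma 4.** *Let $H$ be a growth bound of $h$ and let $z\in X$. Let $a,a_1,\dots,a_n>0$ satisfy $\sum_jH_ja_j\le a$. Then*
$$\Big(\frac{h(x)-h(z)}a\Big)^{2s}\sqsubseteq\sum_j\frac{H_ja_j}a\Big(\frac{x_j-z_j}{a_j}\Big)^{2s}.$$

*Proof.* For $y=z+\lambda(x-z)$ with $\lambda\in[0,1]$,
$$1-y_i^2=\lambda(1-x_i^2)+(1-\lambda)(1-z_i^2)+\lambda(1-\lambda)(x_i-z_i)^2 .$$
Hence substituting $y$ for $x$ preserves $\mathcal T_d(\mathcal G_X)$.

Omit the indices with $H_j=0$, for which $\partial_jh=0$. Put $c_j(x)=H_j^{-1}\int_0^1\partial_jh(y)\,d\lambda$. Then $1\pm c_j\in\mathcal T_d(\mathcal G_X)$, and the identity
$$1-c_j^{2s}=(1-c_j)(1+c_j)\sum_{l<s}c_j^{2l}$$
shows that $1-c_j^{2s}\in\mathcal T_{2sd}(\mathcal G_X)$. Moreover,
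$$\frac{h(x)-h(z)}a=\sum_j\frac{H_ja_j}a\;c_j\,\frac{x_j-z_j}{a_j}.$$
Apply Lemma 1(c), placing any unused weight on the zero polynomial. Then replace each $c_j^{2s}$ by $1$. ∎

The next theorem answers Problem 1.

**Theorem 3.** *Suppose Assumption 1 holds and $1/K\le\eta\le\sigma\le K$. Let $x_0\in X$ and $\kappa=\eta/(2\sigma)$. Let $X_{\rm in}$ be the neighborhood of $x_0$ described by $\mathcal G_X$ and the polynomials $(\kappa\sigma_{0,i})^2-(x_i-x_{0,i})^2$. Then, for every DFA with at most $K$ states, there is a barrier certificate with*
$$\sup_{x\in X_{\rm in}}\rho(x)\le\gamma\le\rho_\eta(x_0)+\varepsilon,\qquad D=O\big(d^{12}(\sigma/\eta)^3\log^{10}K\big).$$

*Proof.* We use a stopped copy of $S$ as the abstraction. Let $Z=X\cup\{\bot\}$ and $z_0=x_0$. The map $\hat f_k$ agrees with $f_k$, except that it moves to the absorbing state $\bot$ on leaving $X$. Put $\hat L=L_\eta$ on $X$ and $\hat L(\bot)=\Pi\cup\Pi_{\rm out}$. Following the maximizing labels shows that $V_{0,q_0}(x_0)\le\rho_\eta(x_0)$.

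Set $t=\kappa^2/(4s)$ and $M_k(\cdot,\bot)=0$. Then (7) and (8) hold at $\bot$. From now on $z\in X$, and
$$u_{k,0}=1,\qquad u_{k,i}(x,z)=\frac{x_i-z_i}{\kappa\sigma_{k,i}}\quad(1\le i\le n).$$

*Step 1: one transition.* We claim that there are nonnegative matrices $\pi_k$, independent of $z$ and with row sums at most $1$, such that
$$\mathbb E\,u_{k+1,i}\big(f_k(x,w),f_k(z,\hat w)\big)^{2s}\sqsubseteq\sum_{j=0}^n\pi_{k,ij}\,u_{k,j}^{2s}. \tag{13}$$
For $i=0$, take $\pi_{k,00}=1$.

For $i\ge1$, the variable $\xi=R_{k,i}(w-\hat w)$ is centered Gaussian with variance at most $2t\|R_{k,i}\|_F^2$. Since $\binom{2s}{2l}(2l-1)!!\le\binom sl(2s)^l$, the polynomial
$$(y^2+\kappa^2\|R_{k,i}\|_F^2)^s-\mathbb E(y+\xi)^{2s}$$
has nonnegative coefficients in $y^2$. Put
$$y=h_{k,i}(x)-h_{k,i}(z),\qquad a=\big(\sigma_{k+1,i}^2-\|R_{k,i}\|_F^2\big)^{1/2},\qquad v=\frac y{\kappa a},\qquad \lambda=\frac{a^2}{\sigma_{k+1,i}^2}.$$
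If $a=0$, then $y=0$ by (12), and we take $v=0$. By Lemma 1(c), the left side of (13) is
$$\sqsubseteq(\lambda v^2+1-\lambda)^s\sqsubseteq\lambda v^{2s}+1-\lambda .$$
By (12), Lemma 4 applies to $v$ with $a_j=\kappa\sigma_{k,j}$. This proves (13).

*Step 2: the simulation function.* Define row vectors by $c_N=0$ and $c_k=c_{k+1}\pi_k+4^{-s}(0,1,\dots,1)$. Their entries are nonnegative and sum to at most $Nn4^{-s}\le\varepsilon/2$. Put
$$M_k=\sum_{i=0}^nc_{k,i}\,u_{k,i}^{2s},\qquad \Psi=\sum_{i=1}^n\Big(\frac{x_i-z_i}\eta\Big)^{2s}.$$
At $z=x_0$ we have $1-u_{0,i}^{2s}=(1-u_{0,i}^2)\sum_{l<s}u_{0,i}^{2l}\in\mathcal T_r(\mathcal G_{\rm in})$. So (6) holds with $\hat\gamma=\varepsilon/2$.

Since $2\kappa\sigma_{k,i}\le\eta$, the polynomial $4^{-s}\sum_{i\ge1}u_{k,i}^{2s}-\Psi$ is SOS. Hence $M_k-\Psi$ is SOS for $k<N$, and (13) gives
$$\Psi\sqsubseteq M_k-\mathbb E\,M_{k+1}(f_k,\hat f_k).$$
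Here we used that replacing $M_{k+1}$ by $0$ on the event $\hat f_k=\bot$ only adds an SOS polynomial to the right side. Apart from the size bound, this proves (7) and (8) when $p\in\hat L(z)$.

*Step 3: missed labels.* If $p\notin\hat L(z)$, some $g\in\mathcal G_p\setminus\mathcal G_X$ has $g(z)<-\eta$. With $y=(g(x)-g(z))/\eta$,
$$\Psi-1=(\Psi-y^{2s})+\big(y^{2s}-1-2s(y-1)\big)+\frac{2s}\eta\big(-g(z)-\eta\big)+\frac{2s}\eta\,g(x).$$
For $p\in\Pi$, the first term lies in $\mathcal T_r(\mathcal G_X)$ by Lemma 4. For $p\in\Pi_{\rm out}$ it is SOS, because $y^{2s}$ is a summand of $\Psi$. The second term is SOS by Lemma 1(c), and the third is a positive constant. This proves the remaining cases of (7) and (8), again apart from the size bound.

*Step 4: size and degree.* The polynomials in (7) and (8) have coefficient norm $K^{O(s)}$. Apart from the term $2sg/\eta$, their representations use only $\mathcal G_X$. Lemma 1(b) therefore gives $\Lambda=K^{O(sd)}$.

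Apply Theorem 2 with $\varepsilon/2$ and $2K$ in place of $\varepsilon$ and $K$. We have $\log W=O(d^3\log^2K)$ and $1/t=O((\sigma/\eta)^2\log K)$. This gives the stated degree and the upper bound on $\gamma$. The lower bound on $\gamma$ is Theorem 1. ∎

**Example 1 (continued).** The term $\frac12x_i-\frac16x_i^3$ has derivative $\frac12(1-x_i^2)$, hence growth bound $\frac12$. By Lemma 1(a), the coupling adds at most $\frac14$ to the row sum. So Assumption 1 holds for the dynamics with $d=3$ and $\sigma=2\nu$. For polyhedral regions, normalized as in Assumption 1, and $\eta\le\nu$, degree $O((\nu/\eta)^3\log^{10}K)$ suffices.

### 5.1 Computational complexity

Conditions (2)–(4) are linear in $\gamma$, in the coefficients of $B$, and in the Gram matrices of the squares. Minimizing $\gamma$ at degree $D$ is therefore a semidefinite program of size $K^{O(dD)}$. For a single initial state, (2) can be replaced by $\gamma=B_{0,q_0}(x_0)$.

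**Corollary 1.** *Under the assumptions of Theorem 3, with $d$ and $\sigma/\eta$ fixed, there is an explicit semidefinite program of size $\exp(C\log^{11}K)$ whose optimal value lies in $[\rho(x_0),\,\rho_\eta(x_0)+\varepsilon]$. The constant $C$ depends only on $d$ and $\sigma/\eta$.*

The program is built from the dynamics, the regions, and the automaton alone. The abstraction and its value function occur only in the proof and are never computed.

*Remark 2.* The result is asymptotic, and its exponents are too large to predict practical running times. It bounds the size of the program and does not address numerical precision. The automaton itself can be doubly exponential in the formula. Monte Carlo simulation estimates $\rho(x_0)$ more cheaply, but its answer holds only with a confidence level, whereas a certificate is a proof.

## 6 Case Studies

We give two analytical examples that show which features of Theorem 3 are necessary. Both lower bounds use only the pointwise inequalities implied by (2)–(4), so they apply to any method of certifying nonnegativity. In both, $x_0=0$.

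### 6.1 A system that needs the noise history

The construction adapts recursive secret sharing. Related constructions appear in work on bounded indistinguishability [25] and on low-degree reconstruction on trees [26].

**Theorem 4.** *For odd $\ell\to\infty$, there are systems satisfying Assumption 1, of dimension $n=(2\ell^4)^\ell$, and automata with $n^{O(1)}$ states, such that:*

*(i) some certificate of degree $\ell^{O(1)}=(\log n)^{O(1)}$ has $\gamma=o(1)$;*

*(ii) every history-free certificate of degree less than $2^\ell=n^{\Omega(1/\log\log n)}$ has $\gamma\ge1-o(1)$.*

*Proof.* Take a tree of height $\ell$ in which each internal node has $\ell^4$ pairs of children. It has $n$ leaves and at most $n$ pairs. Give each pair its own index $j\le n$. Let $\psi$ be the Chebyshev polynomial of degree $\ell$. It is odd, and on $[-1,1]$ its absolute value is at most $1$ and that of $\psi'$ is at most $\ell^2$.

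Set $x(1)=w(0)/\ell$. Give the root the value $1$. A node of value $v$ gives its pair $j$ the two values $\psi(x_j(1))$ and $v\,\psi(x_j(1))$. Let $x(2)$ list the leaf values in depth-first order, multiplied by $\frac12$. Afterwards the coordinates shift cyclically, and $N=n+2$.

The regions $+$, $-$, and $0$ are given by $x_1\ge\frac14$, $x_1\le-\frac14$, and $-\frac14\le x_1\le\frac14$. Ties receive the nonzero label. The automaton ignores two letters and then evaluates the tree. A node evaluates to the product of the signs in its first pair with two nonzero results, and to $0$ if there is no such pair. The automaton accepts if the root evaluates to $-$. It needs a position counter and $O(1)$ bits per level. If all nonzero leaf labels have the correct sign, then so do all nonzero results.

(i) Take $\eta=\frac18$ and $\varepsilon=1/\ell$. Every nonzero label allowed by $L_\eta$ has the correct sign, so no allowed word is accepted. If $x(1)\in X$, all later states lie in $[-\frac12,\frac12]^n$. Thus $\rho_\eta(0)\le ne^{-\Omega(\ell^2)}=o(1)$.

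By the Markov–Lukács theorem, $1\pm\psi$ and $1\pm\psi'/\ell^2$ lie in $\mathcal T_{\ell+1}(\mathcal G_X)$. The identity
$$2(1\pm ab)=(1+a)(1\pm b)+(1-a)(1\mp b)$$
extends such bounds to products. Each leaf value is a product of at most $\ell$ factors $\psi(x_j)$ in distinct variables. It therefore has a growth bound of sum at most $\ell^3$, with $d=2\ell^2$.

So Assumption 1 holds with $\sigma_{k,i}=1/\ell$ for $k\le1$ and $\sigma_{k,i}=\ell^2$ afterwards. Since we can take $\log K=O(\ell^2)$, Theorem 3 gives (i).

(ii) Let $x^-(2)$ be defined like $x(2)$, but with root value $-1$.

We first claim that, on any set of fewer than $2^\ell$ leaves, a sign change at the root can be undone by changing the signs of a fixed set of coordinates of $x(1)$. Use induction on the height; height $0$ is trivial. In each pair $j$ below the root, one child has fewer than $2^{\ell-1}$ of the chosen leaves below it. By changing or keeping the sign of $x_j(1)$, we confine the sign change to that child. The induction hypothesis then undoes it.

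Sign changes preserve both the law of $x(1)$ and the event $\mathcal E=\{x(1)\in X\}$. Let $q_2$ be the automaton state after two letters. Conditions (2)–(4), and the claim applied to each monomial, give
$$\gamma\ge\mathbb E\big[\mathbf 1_{\mathcal E}\,B_{2,q_2}(x(2))\big]=\mathbb E\big[\mathbf 1_{\mathcal E}\,B_{2,q_2}(x^-(2))\big].$$
By Theorem 1, the right side is at least the probability that $\mathcal E$ holds and the word generated by $x^-(2)$ is accepted.

Call pair $j$ *saturated* if $\psi(x_j(1))$ has absolute value at least $1-1/(2\ell)$. Since $\psi(\sin\frac\pi{2\ell})=\pm1$, the bound on $\psi'$ shows that this has probability $\Omega(\ell^{-2})$. Hence, with probability $1-ne^{-\Omega(\ell^2)}$, the event $\mathcal E$ holds and every internal node has a saturated pair.

In that case, follow saturated pairs down from the root. The leaves reached have values of magnitude at least $(1-\frac1{2\ell})^\ell\ge\frac12$, so their labels are nonzero. The root then evaluates to its correct sign $-$, and the word is accepted. ∎

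### 6.2 Dependence on the margin and the automaton

**Theorem 5.** *For every $n$ and every $\beta\ge30$, there are a linear system satisfying Assumption 1, a margin with $\sigma/\eta=\beta$, and an automaton, with $\log K=O(n\log\beta)$ for fixed $\varepsilon$, such that*
$$\rho_\eta(0)\le2^{-n}+2ne^{-n^2/4},$$
*while every certificate of degree at most $n\beta/30$ has $\gamma\ge1$.*

*Proof.* Let $\sigma=1/n$ and $x(1)=\sigma w(0)\in\mathbb R^n$. Afterwards the coordinates shift cyclically, and $N=n+1$. The regions cut the range of $x_1$ into $\lceil2/\eta\rceil$ intervals of length at most $\eta$.

Put $D=\lfloor n\beta/30\rfloor$. By Tchakaloff's theorem [27], some probability measure on at most $\binom{n+D}n$ points $w^j$ has the same moments as the standard Gaussian up to degree $D$. Let the automaton accept exactly the words produced by those $w^j$ with $\sigma w^j\in X$. A prefix tree does this with $\exp(O(n\log\beta))$ states.

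Every $w^j$ leads to failure, by acceptance or by exit. Let $q_1=\delta(q_0,L(0))$. Theorem 1 gives $B_{1,q_1}(\sigma w^j,w^j)\ge1$ for all $j$. By moment matching, $\gamma\ge\mathbb E\,B_{1,q_1}(\sigma w,w)\ge1$.

On the other hand, a given word is allowed by $L_\eta$ only if each coordinate of $x(1)$ lies in a given interval of length $3\eta$. This has probability at most $(2/\beta)^n$, and
$$\binom{n+D}n\Big(\frac2\beta\Big)^n\le\Big(\frac{2e(1+\beta/30)}\beta\Big)^n\le2^{-n}.$$
The probability that $\max_i|x_i(1)|\ge1-\eta$ is at most $2ne^{-n^2/4}$. ∎

## 7 Conclusions

We showed that barrier certificates with noise history can reproduce the bound of an arbitrarily large abstraction, given an SOS simulation function that tolerates a perturbation of the Gaussian noise. For polynomial systems on a box with additive noise and a certified growth bound, this gives finite-horizon temporal logic verification, accurate up to a margin, by one semidefinite program. Its size is quasi-polynomial when $d$ and $\sigma/\eta$ are fixed. The optimal exponents, large initial sets, non-Gaussian noise, and controller synthesis are not settled here.

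## References

1. S. Soudjani, A. Abate. Adaptive and sequential gridding procedures for the abstraction and verification of stochastic processes. *SIAM J. Appl. Dyn. Syst.*, 2013.
2. S. Haesaert, S. Soudjani. Robust dynamic programming for temporal logic control of stochastic systems. *IEEE Trans. Autom. Control*, 2021.
3. S. Prajna, A. Jadbabaie, G. J. Pappas. A framework for worst-case and stochastic safety verification using barrier certificates. *IEEE Trans. Autom. Control*, 2007.
4. P. Jagtap, S. Soudjani, M. Zamani. Temporal logic verification of stochastic systems using barrier certificates. ATVA 2018. arXiv:1807.00064.
5. L. Laurenti, M. Lahijanian. A unifying perspective for safety of stochastic systems: from barrier functions to finite abstractions. arXiv:2310.01802.
6. A. Abate, D. Contro, M. Giacobbe, A. Martínez-Suñé, D. Roy. Value functions as supermartingale certificates. arXiv:2605.31524.
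7. A. Abate, M. Giacobbe, D. Roy. Quantitative supermartingale certificates. arXiv:2504.05065.
8. T. A. Henzinger, K. Mallik, P. Sadeghi, Đ. Žikelić. Supermartingale certificates for quantitative omega-regular verification and control. arXiv:2505.18833.
9. R. Mazouz, L. Laurenti, M. Lahijanian. Time-varying reach-avoid control certificates for stochastic systems. arXiv:2603.25816.
10. B. Xue. Sufficient and necessary continuous barrier-like conditions for discrete-time stochastic reach-avoid verification. arXiv:2609.23973.
11. M. Laurent, L. Slot. An effective version of Schmüdgen's Positivstellensatz for the hypercube. arXiv:2109.09528.
12. S. Gribling, E. de Klerk, J. C. Vera. Squared polynomial approximation kernels for the hypercube: improved error bounds and implications for Lasserre hierarchies. arXiv:2605.31496.
13. M. Anand, A. Lavaei, M. Zamani. From small-gain theory to compositional construction of barrier certificates for large-scale stochastic systems. arXiv:2101.06916.
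14. Z. Liu, S. Jafarpour, Y. Chen. Probabilistic reachability of discrete-time nonlinear stochastic systems. arXiv:2409.09334.
15. *Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence.* arXiv:2612.35578.
16. J. R. Lee, P. Raghavendra, D. Steurer. Lower bounds on the size of semidefinite programming relaxations. STOC 2015.
17. G. De Giacomo, M. Y. Vardi. Synthesis for LTL and LDL on finite traces. IJCAI 2015.
18. G. E. Fainekos, G. J. Pappas. Robustness of temporal logic specifications for continuous-time signals. *Theor. Comput. Sci.*, 2009.
19. F. B. Weissler. Two-point inequalities, the Hermite semigroup, and the Gauss–Weierstrass semigroup. *J. Funct. Anal.*, 1979.
20. M. Mendel, A. Naor. Nonlinear spectral calculus and super-expanders. *Publ. Math. IHÉS*, 2014.
21. A. Eskenazis, P. Ivanisvili. Polynomial inequalities on the Hamming cube. arXiv:1902.02406.
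22. A. A. Julius, G. J. Pappas. Approximations of stochastic hybrid systems. *IEEE Trans. Autom. Control*, 2009.
23. A. Lavaei, S. Soudjani, M. Zamani. Compositional construction of infinite abstractions for networks of stochastic control systems. arXiv:1801.10505.
24. G. Reissig, A. Weber, M. Rungger. Feedback refinement relations for the synthesis of symbolic controllers. *IEEE Trans. Autom. Control*, 2017.
25. A. Bogdanov, Y. Ishai, E. Viola, C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. CRYPTO 2016.
26. F. Koehler, E. Mossel. Reconstruction on trees and low-degree polynomials. NeurIPS 2022.
27. C. Bayer, J. Teichmann. The proof of Tchakaloff's theorem. *Proc. Amer. Math. Soc.*, 2006.
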